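# Approximating Robust Set Cover in the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage robust set cover problem of Feige, Jain, Mahdian, and Mirrokni [8], in which any $k$ clients may become active. This is a min-max-min problem, and it is not enough to be able to solve ordinary set cover exactly. We ask how well it can be approximated with an exact integer programming solver (an NP oracle), or with an oracle from a higher level of the polynomial hierarchy. Let $N$ be the total number of clients and sets. Without an oracle, the best ratio is known to be $\Theta(\log N)$ unless P = NP. We give an $O(\log N/\log\log N)$-approximation with an NP oracle and an $O(\log\log N)$-approximation with a $\Sigma_2^p$ oracle. For the adversary's *max-min* problem, an NP oracle already gives ratio $O(\log\log N)$. All three ratios are optimal up to constant factors for the weighted problems, assuming that neither oracle can decide the next level of the hierarchy in quasi-polynomial time. Under these assumptions, the robust and max-min problems have the same threshold in polynomial time, but almost exponentially different thresholds with an NP oracle.

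## 1 Introduction

A planner often has to buy resources before knowing which clients will need them. In *two-stage robust optimization*, the planner makes a first purchase, an adversary chooses the active clients, and the planner completes the solution at higher prices. Approximation algorithms for such problems were introduced by Dhamdhere et al. [3] for explicit lists of scenarios. Feige et al. [8] allowed the adversary to choose any $k$ clients, and obtained an $O(\log m\log n)$-approximation for set cover with $m$ sets and $n$ clients.

Gupta, Nagarajan, and Ravi [12] improved this ratio to $O(\log m+\log n)$. They obtained the same ratio for the max-min problem of finding the $k$ clients that are most expensive to cover. Both problems contain ordinary set cover, so these bounds are tight as functions of $m+n$ unless P = NP [6]. When both stages are fractional, El Housni and Goyal [7] achieve ratio $O(\log m/\log\log m)$.

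The hardness of ordinary set cover is not the obstacle that users of these models usually have in mind. Standard methods for two-stage robust problems call an integer programming solver many times [19]. Feige et al. also describe their framework in terms of oracles. They define a model in which an oracle supplies the worst scenario, and they reduce the robust problem to two subroutines, one for a fractional max-min problem and one for covering. In this paper, we ask how much of the approximation ratio remains when such subproblems can be solved exactly.

For exact optimization, many two-stage problems with uncertain costs are known to be $\Sigma_3^p$-complete [10, 11]. Approximation above the first level of the hierarchy has been studied for problems on formulas and circuits [14, 16, 18]. We are not aware of earlier results of this kind for the model of [8].

### 1.1 Preliminaries

There is a set $\mathcal C$ of $n$ *clients* and a set $\mathcal R$ of $m$ *resources*. We write $N=n+m$. Each resource $r$ covers a subset of the clients and has a positive integer cost $c_r$. Every client is covered by some resource. We are also given an integer $k$ and an inflation factor $\lambda\ge1$. A *scenario* is a set of at most $k$ clients.

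Let $\mathrm{opt}(S)$ be the minimum cost of covering $S$. For $D\subseteq\mathcal C$, put
$$M(D)=\max\{\mathrm{opt}(S): S\subseteq D,\ |S|\le k\}.$$
The *max-min set cover* problem is to compute $M(\mathcal C)$. For $X\subseteq\mathcal R$, let $D_X$ be the set of clients that $X$ does not cover. The *robust set cover* problem is to find $X$ minimizing $c(X)+\lambda M(D_X)$. We denote this minimum by OPT.

An algorithm *with an oracle* runs in polynomial time and, unless stated otherwise, is deterministic. With an NP oracle we can compute an optimal cover of any scenario, so only the choice of $X$ is at issue. We can also solve the max-min *fractional* set cover problem exactly, since the fractional cost of a given scenario is computable in polynomial time. With a $\Sigma_2^p$ oracle we can find a worst scenario, and with a $\Sigma_3^p$ oracle we can find an optimal $X$.

Let QP denote deterministic quasi-polynomial time. Our lower bounds use the assumptions
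$$(\mathrm A_2):\ \Sigma_2^p\not\subseteq \mathrm{QP}^{\mathrm{NP}},\qquad\qquad (\mathrm A_3):\ \Sigma_3^p\not\subseteq \mathrm{QP}^{\Sigma_2^p}.$$
They are the analogues of $\mathrm{NP}\not\subseteq\mathrm{QP}$ at the next two levels.

### 1.2 Our Contribution

We determine the best ratio at every level, up to constant factors. The first row of the table is known [6, 12] and assumes P ≠ NP. The lower bounds in the second and third rows assume $(\mathrm A_2)$ and $(\mathrm A_3)$, respectively.

| Oracle | Max-min set cover | Robust set cover |
|---|---|---|
| none | $\Theta(\log N)$ | $\Theta(\log N)$ |
| NP | $\Theta(\log\log N)$ (Theorems 2, 6) | $\Theta(\log N/\log\log N)$ (Theorems 1, 4) |
| $\Sigma_2^p$ | exact | $\Theta(\log\log N)$ (Theorems 3, 5) |
| $\Sigma_3^p$ | exact | exact |

The new upper bounds hold with $m$ in place of $N$. The hard instances are weighted and have a single inflation factor. For constant gaps the reductions take polynomial time, so none of the three new entries can be replaced by a constant unless the polynomial hierarchy collapses.

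The lower bounds have two consequences for the framework of [8]. Under $(\mathrm A_2)$, exact algorithms for both fractional max-min set cover and ordinary set cover improve the robust ratio by only a factor of order $\log\log N$. Under $(\mathrm A_3)$, even adding an exact oracle for the worst scenario does not give a constant ratio.

In Section 2, we show that there is a short certificate that the expensive clients form no costly scenario. This gives the algorithm with an NP oracle. In Section 3, we observe that the remaining clients lose only $O(\log\log m)$ in rounding, which gives the other two algorithms. Classifying clients by their cheapest resource, and sampling a scenario from a dual solution, are ideas from [12]. We apply them to an LP over integral covers, using the counting argument of Occam's razor [2]. Convex combinations of second-stage solutions have served as NP certificates before, for problems with uncertain costs (see [10]).

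In Section 4, we derive all three lower bounds from one construction. Its main ingredient is a family of resources that makes every scenario cheap unless the scenario encodes truth assignments. The idea of letting inconsistent answers share a resource appears in the max-min hardness proof of [8], and our analysis is related to direct product testing [4, 9]. We use codes to handle a first player who exceeds the budget, in the spirit of Umans [18]. The last move of the game is encoded with the set system of Lund and Yannakakis [15].

## 2 A certificate-based approach for robust set cover

Let $\ell=\lceil\log_2(2m+2)\rceil$. The *price* $p(i)$ of a client $i$ is the cost of the cheapest resource that covers it. Given a guess $T>0$ for the max-min value, let $\beta(i)=k\,p(i)/T$.

A *$T$-lottery* is a probability distribution over collections of resources, each of cost at most $T$. Maximizing the smallest probability of covering a client of a set $D$ is a linear program with at most $n+1$ constraints besides nonnegativity, and with coefficients in $\{0,\pm1\}$. A basic optimal solution is therefore a lottery of polynomial size.

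**Lemma 1** *Let $B>0$, and let $D$ be a nonempty set of clients with $B\le\beta(i)\le k$ for all $i\in D$. Suppose that no $T$-lottery covers every client of $D$ with probability at least $2^{-\ell/B}$. Then $M(D)>T$. Moreover, a scenario $S\subseteq D$ with $\mathrm{opt}(S)>T$ can be found in expected polynomial time with an NP oracle.*

**Proof:** By LP duality, there is a distribution $\mu$ on $D$ under which every collection of cost at most $T$ covers mass less than $2^{-\ell/B}$. Let $S$ consist of $k$ independent samples from $\mu$.

A resource that covers a client of $D$ costs at least $BT/k$. Hence at most $(m+1)^{k/B}$ collections of such resources have cost at most $T$. By the union bound,
$$\Pr[\mathrm{opt}(S)\le T]\le (m+1)^{k/B}\,2^{-\ell k/B}\le 2^{-k/B}\le\tfrac12 .$$
The separation problem for the dual can be solved with an NP oracle, so the ellipsoid method finds $\mu$. We then sample until the oracle confirms that $\mathrm{opt}(S)>T$. ■

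Suppose that all clients of $D$ have price at most $T$, so that $\beta(i)\le k$. Let $B_0=\max(\ell^2,k/m)$. Call a client *low* if $\beta(i)\le\max(1,k/m)$, *high* if $\beta(i)>B_0$, and *middle* otherwise.

Put $B_{j+1}=B_j^2$, and let *class $j$* consist of the clients with $B_j<\beta(i)\le B_j^2$. For $J=\lceil\log_2\ell\rceil$ we have $B_J\ge 2^{\ell-1}B_0\ge k$. Thus every high client is in one of the classes $0,\dots,J-1$.

We say that $D$ is *$T$-certified* if all its prices are at most $T$ and, for each $j<J$, some $T$-lottery misses each client of class $j$ with probability at most $\ell/B_j$.

**Lemma 2** *Being $T$-certified is an NP property, and it holds whenever $M(D)\le T$. If $D$ is $T$-certified, then the low and high clients of any scenario in $D$ can be covered at cost at most $(4J+2)T$.*

**Proof:** The lotteries form the NP witness. If $M(D)\le T$, they exist by Lemma 1 and the inequality $2^{-x}\ge1-x$ for $x\ge0$.

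The low clients cost at most $T$. Indeed, if $k\le m$ we buy the cheapest resource for each of them, and otherwise we buy all resources of cost at most $T/m$.

For the high clients, draw four independent collections from each lottery, at total cost at most $4JT$. A client of class $j$ is missed with probability at most $(\ell/B_j)^4\le B_j^{-2}$, and its price is at most $B_j^2T/k$. Covering the missed clients one at a time therefore costs at most $T$ in expectation. ■

For the middle clients we use one more lottery, with a weaker guarantee. Let $B=\lceil 2\ell/\log_2\ell\rceil$. The algorithm is as follows.

1. For $T=0,1,2,4,\dots$, up to the first power of two that is at least $c(\mathcal R)$, find a cheapest collection $X_T$ such that
   (a) $D_{X_T}$ is $T$-certified, and
   (b) some $T$-lottery covers each middle client $i\in D_{X_T}$ having $\beta(i)\ge B$ with probability at least $\ell^{-1/2}$.

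   For $T=0$, the requirement is that $D_{X_T}$ be empty.
2. Output the collection $X_T$ that minimizes $c(X_T)+\lambda T$.

**Theorem 1** *With an NP oracle, robust set cover has an $O(\log m/\log\log m)$-approximation algorithm.*

**Proof:** Conditions (a) and (b) are NP properties, so Step 1 can be carried out with the oracle.

Consider a scenario in $D_{X_T}$. Its middle clients with $\beta(i)<B$ cost at most $BT$ in total. For the other middle clients, draw $\lceil2\sqrt\ell\ln\ell\rceil$ collections from the lottery in (b). Each such client is missed with probability at most $\ell^{-2}$ and has price at most $\ell^2T/k$. The missed clients thus cost at most $T$ in expectation. Together with Lemma 2, this gives $M(D_{X_T})\le\rho T$, where
$$\rho=4J+3+B+\lceil2\sqrt\ell\ln\ell\rceil=O(\ell/\log\ell).$$

Let $X^*$ be optimal. The algorithm tries some $T$ with $M(D_{X^*})\le T\le2M(D_{X^*})$. For this $T$, the collection $X^*$ satisfies (a) by Lemma 2 and (b) by Lemma 1. The minimum in Step 2 is therefore at most $2\,\mathrm{OPT}$, and the output costs at most $2\rho\,\mathrm{OPT}$. ■

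## 3 The max-min problem

Almost all the loss in Theorem 1 comes from the middle clients. Once the first stage is fixed, we can handle them better by asking the oracle for the worst fractional scenario.

Say that $T$ is *accepted* for $D$ if $D$ is $T$-certified and every scenario in $D$ has a fractional cover of cost at most $T$. Let $T(D)$ be the smallest accepted number among $1,2,4,\dots$, and let $T(\emptyset)=0$.

**Theorem 2** *The number $T(D)$ can be computed with an NP oracle, and*
$$T(D)/2\le M(D)\le O(\log\log m)\cdot T(D).$$
*A scenario in $D$ of cost at least $T(D)/2$ can be found in expected polynomial time with the same oracle.*

**Proof:** Acceptance is the conjunction of an NP property and a coNP property. Every $T\ge M(D)$ is accepted, which gives the first inequality.

Suppose $T$ is accepted. Take a scenario in $D$ and a fractional cover $(y_r)$ of it with cost at most $T$. Buy each resource $r$ independently with probability $\min(1,2y_r\ln\ell)$. Each client of the scenario is missed with probability at most $\ell^{-2}$, so the missed middle clients cost at most $T$ in expectation. By Lemma 2,
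$$M(D)\le(4J+3+2\ln\ell)\,T.$$

If $T(D)=1$, any single client is a suitable scenario. If $T(D)>1$, then $T=T(D)/2$ is rejected, for one of three reasons. If a client has price above $T$, we output it. If a scenario has fractional cost above $T$, we find one with the oracle. If some class has no suitable lottery, we apply Lemma 1 to that class. ■

**Theorem 3** *With a $\Sigma_2^p$ oracle, robust set cover has an $O(\log\log m)$-approximation algorithm.*

**Proof:** Deciding whether some $X$ satisfies $c(X)+\lambda T(D_X)\le v$ is in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. Binary search and self-reduction therefore find an $X$ that minimizes this expression. The guarantee follows from Theorem 2. ■

## 4 Hardness of Approximation

We now show that the three algorithms are optimal up to constant factors, under the assumptions of Section 1.1. We reduce from quantified Boolean formulas $\varphi$ of size $s$, with each quantifier ranging over $\{0,1\}^s$. Throughout, $\alpha$ is a power of two that exceeds a sufficiently large absolute constant. The gap will be proportional to $\alpha$.

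We use two known results.

**Fact 1 (PCPs of proximity [1, 5])** *For every $\delta>0$ there is a constant $d_0$ with the following property. Let $C(y,\zeta)$ be a circuit, where $y$ is a string whose symbols are bit strings of a common length. Call $y$ valid if $C(y,\zeta)=1$ for some $\zeta$. In polynomial time one can construct a list of checks, each reading at most $d_0$ symbols of $y$ and exactly $d_0$ bits of a proof, such that:*

- *if $y$ is valid, then some proof passes all checks;*
- *if $y$ differs from every valid string in more than a $\delta$ fraction of its symbols, then every proof passes at most half of the checks.*

The cited results are for one-bit symbols. The stated form follows by encoding each symbol with a binary code of constant relative distance, since reading a symbol reveals every bit of its encoding.

**Fact 2 (Parallel repetition [17])** *If a two-prover game has value at most $1-\epsilon$, then its $R$-fold parallel repetition has value at most $2^{-\epsilon'R}$, where $\epsilon'>0$ depends only on $\epsilon$ and the length of the provers' replies.*

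### 4.1 The Common Construction

**Tables.** The first stage will encode a string $x$ by choosing a symbol $h_w(x)\in[\alpha]$ for each *row* $w$ in a set $W$. A more expensive first stage can choose several symbols per row. A *table* is a family $y=(y_w)_{w\in W}$ of subsets of $[\alpha]$. It is *sparse* if $\sum_w|y_w|\le\alpha|W|/400$. Let $\mathrm{agr}(x,y)$ be the fraction of rows with $h_w(x)\in y_w$, and let
$$\mathrm{List}(y)=\{x:\mathrm{agr}(x,y)\ge1/2\}.$$
The next lemma is a standard form of list recovery, proved in Appendix A.

**Lemma 3** *There are a set $W$ with $(50\alpha s)^3\le|W|\le(100\alpha s)^3$ and efficiently computable maps $h_w:\{0,1\}^s\to[\alpha]$ such that, for every sparse $y$, the set $\mathrm{List}(y)$ has fewer than $5\alpha$ members and can be computed in time polynomial in $s$ and $\alpha$.*

**Views.** The adversary will encode an assignment $z$ to a set of variables over an alphabet $\Gamma$. Let $\Omega$ be a set of *tests*, each reading an ordered list of exactly $d$ distinct variables. An *answer* to a test assigns values to its variables. We write $z|\omega$ for the answer that $z$ gives to $\omega$.

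Let $U=\Omega^t$. We call its members *tuples* and their coordinates *blocks*. A *view* is a triple $(u,a,\gamma)$, where $u\in U$, each $a_b$ is an answer to $u_b$, and $\gamma\in[P]$ is a *color*. The *honest set* $F_{z,\gamma}$ consists of the $|U|$ views of color $\gamma$ whose answers are all given by $z$.

A *pattern* is a sequence $(b_1,e_1,\dots,b_i,e_i)$ of distinct blocks $b_j$ and positions $e_j\in[d]$. It assigns to a tuple $u$ the *window* $Q=(b_1,v_1,\dots,b_i,v_i)$, where $v_j$ is the $e_j$-th variable of $u_{b_j}$. Let $U_Q$ be the set of all tuples in which block $b_j$ reads $v_j$ for every $j$. A view whose tuple is in $U_Q$ has the *label* $(\gamma,a_{b_1}(v_1),\dots,a_{b_i}(v_i))$ at $Q$.

A nonempty set $F$ of views is *$\eta$-decodable* if there exist

- a list of fewer than $L$ labels for each window,
- an assignment $z_{Q,\sigma,b}$ for each window $Q$, label $\sigma$ and block $b$, and
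- a distribution on pairs consisting of a pattern and a block $b$ not used by that pattern,

with the following property. Draw such a pair, and independently draw $(u,a,\gamma)$ uniformly from $F$. Let $Q$ be the window assigned to $u$, let $\sigma$ be the label of the view at $Q$, and let $z=z_{Q,\sigma,b}$. Then:

(D1) $\sigma$ is missing from the list of $Q$ with probability at most $\eta$.

(D2) $a_b\ne z|u_b$ with probability at most $\eta$.

(D3) In expectation, at most an $\eta$ fraction of the tests are *absent*. Here $\omega$ is absent if no view in $F$ has a block with test $\omega$ and answer $z|\omega$.

The following lemma is the main tool. It is proved in Appendix B.

**Lemma 4** *Let $L\ge4$ and $L^{-2}\le\eta\le1$. Let $t\ge24d\eta^{-2}\ln L$ be even, and suppose that $\ln(P|\Gamma|^{dt})\le L^2$. In time $(t|\Omega||\Gamma|^d)^{O(t)}(LP)^{O(L)}$ one can construct a family of sets of views, called guards, with the following properties.*

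*(a) Every view lies in a guard. Each guard contains views of at most $L$ colors, and at most one view of any honest set.*

*(b) From every set $F$ of views one can remove the members of at most $|F|/L$ guards, so that the remainder either has fewer than $|U|/L$ views or is $\eta$-decodable.*

**The instance.** In both applications the rows are among the variables, and the value of row $w$ includes a set $y_w\subseteq[\alpha]$. Thus each assignment has a table. The tests form a product $\Omega=W\times\Omega'$, and the test $(w,\omega')$ reads the row $w$ among its variables. We pad tests with dummy variables when necessary.

The clients are pairs consisting of a view and a *point* in $[K]$. We set
$$k=K|U|,\qquad\lambda=\alpha t,\qquad P=L\lambda,\qquad\Phi=\lambda|U|.$$
There are two kinds of resources. Each covers all $K$ points of the views it contains.

- Each guard is a resource of cost $\alpha$.
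- For $w\in W$ and $j\in[\alpha]$, the *selector* $(w,j)$ has cost $\Phi/|W|$. It contains each view having a block whose test has the form $(w,\cdot)$ and whose answer says that $j\notin y_w$.

The *selectors of $x$* are the selectors $(w,h_w(x))$ for $w\in W$. Together they cost $\Phi$. In a view that they leave uncovered, every answer to a test $(w,\cdot)$ says that $h_w(x)\in y_w$.

A selector contains at most $t|U|/|W|$ views of an honest set. Hence
$$\text{each guard or selector costs at least }\alpha\text{ for each view of }F_{z,\gamma}\text{ that it contains.}\tag{1}$$

We will later delete some views or add some resources. The following lemma allows for both changes.

**Lemma 5** *Suppose that each resource other than a selector covers clients of at most $L$ colors. Suppose also that every sparse table is the table of an assignment $z$ such that, for all $\gamma$, the set $F_{z,\gamma}\times[K]$ consists of clients and costs at least $\alpha|U|/2$ to cover. Then $\mathrm{OPT}\ge\alpha\Phi/400$. If the hypothesis holds for fractional covers, then the conclusion holds even with a fractional second stage.*

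**Proof:** Consider a first stage $X$ with $c(X)<\alpha\Phi/400$. The table given by $y_w=\{j:(w,j)\in X\}$ is sparse. Let $z$ be the corresponding assignment. No selector in $X$ contains a view of any $F_{z,\gamma}$.

By averaging, there is a color $\gamma$ for which the other resources of $X$ that meet this color cost at most $Lc(X)/P=c(X)/\lambda$. On the scenario $F_{z,\gamma}\times[K]$, the total cost is at least
$$c(X)+\lambda\big(\alpha|U|/2-c(X)/\lambda\big)=\alpha\Phi/2.\qquad ■$$

### 4.2 Robust Set Cover with an NP Oracle

**Theorem 4** *A formula $\exists x\,\forall x'\,\varphi(x,x')$ can be transformed in time $s^{O(\log\alpha)}\alpha^{O(\alpha)}$ into a robust set cover instance and a number $\Phi$, such that $\mathrm{OPT}\le3\Phi$ if the formula is true and $\mathrm{OPT}\ge\alpha\Phi/400$ if it is false. Under $(\mathrm A_2)$, there is a constant $\epsilon>0$ such that no algorithm with an NP oracle has ratio $\epsilon\log N/\log\log N$.*

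**Proof:** Call a table $y$ *valid* if it is sparse and every $x\in\mathrm{List}(y)$ has an $x'$ with $\varphi(x,x')=0$. By Lemma 3, a circuit of size polynomial in $s$ and $\alpha$ can verify this when given the strings $x'$. Apply Fact 1 with $\delta=1/10$.

The variables are the rows and the proof positions. The alphabet is $\Gamma=\{0,1\}^\alpha$, and a proof position uses only its first bit. Let $\Omega'$ be the list of checks. The test $(w,\chi)$ reads $w$ and all variables read by $\chi$, so we may take $d=2d_0+1$.

Set $K=1$, $L=\alpha$ and $\eta=1/10$, and let $t=O(\log\alpha)$ be the smallest even integer allowed by Lemma 4. Then $\ln(P|\Gamma|^{dt})=O(\alpha\log\alpha)\le L^2$. Build the instance of Section 4.1, keeping only the views in which every answer passes its check. The running time follows from Lemma 4.

Suppose the formula is false. Then every sparse table is valid, so it extends to an assignment $z$ that passes all checks. All views of $F_{z,\gamma}$ are kept. By (1), even a fractional cover of them costs at least $\alpha|U|$. Lemma 5 gives the lower bound, also for a fractional second stage.

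Suppose the formula is true, with witness $x^*$. Buy the selectors of $x^*$, and apply Lemma 4(b) to the uncovered part of any scenario. We claim that the remainder is not $\eta$-decodable.

Otherwise, (D3) gives an assignment $z$ for which at most $1/10$ of the tests are absent. This assignment passes at least $9/10$ of the checks, and its table $y$ has $\mathrm{agr}(x^*,y)\ge9/10$. By Fact 1, some valid table $\hat y$ differs from $y$ in at most $1/10$ of the rows. Then $x^*\in\mathrm{List}(\hat y)$. This is impossible, because no $x'$ refutes $x^*$.

The remainder therefore has fewer than $|U|/L$ views, and we buy one guard for each. Altogether we use at most $2|U|/L$ guards, of total cost at most $2|U|$. Hence $\mathrm{OPT}\le3\Phi$.

Finally, take $\alpha=\Theta(\log s)$. The reduction takes time $s^{O(\log\log s)}$, and $\log N/\log\log N=O(\alpha)$. Given the output $X$ of an approximation algorithm, use the NP oracle to compute its cost with a fractional second stage. For sufficiently small $\epsilon$, this value is below $\alpha\Phi/400$ exactly when the formula is true. ■

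### 4.3 Robust Set Cover with a $\Sigma_2^p$ Oracle, and the Max-min Problem

In the previous reduction, the second stage only exploited inconsistencies in the scenario. We now let it answer a third quantifier.

**Theorem 5** *A formula $\exists x\,\forall x'\,\exists x''\,\varphi(x,x',x'')$ can be transformed in time $s^{2^{O(\alpha)}}$ into a robust set cover instance and a number $\Phi$, such that $\mathrm{OPT}\le10\Phi$ if the formula is true and $\mathrm{OPT}\ge\alpha\Phi/400$ if it is false. Under $(\mathrm A_3)$, there is a constant $\epsilon>0$ such that no algorithm with a $\Sigma_2^p$ oracle has ratio $\epsilon\log\log N$.*

**Proof:** We describe the assignments, the tests and the new resources, and then analyze the two cases.

*Assignments.* An assignment $z$ gives each row a set $y_w$ and a bit $g_w$, so $\Gamma=\{0,1\}^{\alpha+1}$. The string $g\in\{0,1\}^W$ is meant to encode a sequence of $5\alpha$ pairs $(x,x')$.

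Since $|W|\ge(50\alpha s)^3$, we can fix a binary code of length $|W|$ for such sequences, whose polynomial-time decoder corrects a $\delta$ fraction of errors for an absolute constant $0<\delta\le1/4$. Let $g[x]$ be the first string paired with $x$ in the decoding of $g$. If there is none, or if decoding fails, let $g[x]=0^s$.

Call $z=(y,g)$ *valid* if there are $x$ and $x''$ with $\mathrm{agr}(x,y)\ge3/4$ and $\varphi(x,g[x],x'')=1$. We have two observations.

(i) If the formula is true with witness $x^*$, then every $z$ with $\mathrm{agr}(x^*,y)\ge3/4$ is valid.

(ii) If the formula is false, then every sparse $y$ is the table of a *far* assignment, meaning one that differs from every valid assignment in more than $\delta|W|$ rows.

The first is immediate. For the second, let $g$ encode a sequence that pairs each $x\in\mathrm{List}(y)$ with an $x'$ for which $\varphi(x,x',\cdot)$ is unsatisfiable, followed by arbitrary padding. Suppose $(\hat y,\hat g)$ differs from $(y,g)$ in at most $\delta|W|$ rows. Then $\hat g$ decodes to the same sequence, and every $x$ with $\mathrm{agr}(x,\hat y)\ge3/4$ is in $\mathrm{List}(y)$. So $(\hat y,\hat g)$ is not valid.

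*Tests.* Apply Fact 1 to this notion of validity. Each assignment $z$ defines a two-prover game. The first prover receives a random check and replies with its $d_0$ proof bits. The second receives one of these $d_0$ positions at random and replies with one bit. They win if their replies agree on that position and the check passes on $z$ and the first reply. The value is $1$ if $z$ is valid, and at most $1-1/(2d_0)$ if $z$ is far.

Set
$$K=4^\alpha,\qquad L=K^2,\qquad t=K^3,\qquad\eta=\frac1{\alpha K}.$$
By Fact 2, there is $R=O(\alpha)$ such that the $R$-fold repeated game has value at most $1/(2\alpha^2t)$ for every far $z$.

Let $\Omega'$ be the set of random choices in the repeated game. The test $(w,\omega')$ reads $w$ and the rows read by its $R$ checks, so we take $d=d_0R+1$. A test determines a question for each prover. It also determines a *projection* from the first prover's replies to the second prover's replies, which lie in $\{0,1\}^R$. A first reply is *legal* for an answer to the test if all $R$ checks pass.

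We have $24d\eta^{-2}\ln L=O(\alpha^4K^2)\le t$ and $\ln(P|\Gamma|^{dt})=O(\alpha^2K^3)\le L^2$. Thus Lemma 4 applies, and we build the instance of Section 4.1 with all views.

*Reply resources.* Choose sets $Z_{b,\tau}\subseteq[K]$, for $b\in[t]$ and $\tau\in\{0,1\}^R$, with the following property. If at most $\alpha$ of these sets and their complements cover $[K]$, then for some $(b,\tau)$ both $Z_{b,\tau}$ and its complement are used. Uniformly random sets violate this with probability at most
$$(2t2^R)^\alpha(1-2^{-\alpha})^K\le\exp\big(O(\alpha^2)-2^\alpha\big)<1.$$
Exhaustive search finds such sets in time $2^{2^{O(\alpha)}}$.

A *line in direction $b$* is a set of $|\Omega|$ tuples that agree outside block $b$. A *reply resource* is specified by

- a direction $b$ and a line in that direction,
- a window $Q$ that does not use $b$, such that $U_Q$ contains the line,
- one of the two provers and a question for that prover, and
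- a map $f$ from a set of at most $L$ labels at $Q$ to replies of that prover.

Its *support* is the set of tuples $u$ on the line for which $u_b$ asks this prover this question. Its cost is the size of its support.

The resource covers points only of those views $(u,a,\gamma)$ for which $u$ is in the support and the label $\sigma$ at $Q$ is in the domain of $f$. For the second prover, it covers the points in $Z_{b,f(\sigma)}$. For the first prover, it covers nothing unless $f(\sigma)$ is legal for $a_b$. In that case it covers the points outside $Z_{b,\tau}$, where $\tau$ is the projection of $f(\sigma)$ under $u_b$.

We add all reply resources to the instance. Labels include the color, so each of them meets at most $L$ colors. The whole construction takes time $s^{2^{O(\alpha)}}$.

*The formula is true.* Buy the selectors of a witness $x^*$. We show that the uncovered part of every scenario costs at most $9|U|$, which gives $\mathrm{OPT}\le10\Phi$.

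Let $F$ be the set of views of the uncovered clients in the scenario, so $|F|\le K|U|$. The guards of Lemma 4(b) cost at most $\alpha K|U|/L\le|U|$. If the remainder $F'$ has fewer than $|U|/L$ views, then one guard for each of them costs at most $|U|$ in total. So assume that $F'$ is $\eta$-decodable.

In the experiment defining decodability, say that the view *fails* if its label is not listed, if $a_b\ne z|u_b$, or if $z$ is not valid. By (i), an invalid $z$ has $h_w(x^*)\notin y_w$ for more than a quarter of the rows. All tests $(w,\cdot)$ for these rows are absent. By (D3) and Markov's inequality, $z$ is invalid with probability at most $4\eta$. The probability of failure is therefore at most $6\eta$.

Fix a pattern and a block $b$ for which at most $6\eta|F'|$ views fail. Buy one guard for each of these views, at total cost at most $6\eta\alpha K|U|=6|U|$.

The pattern assigns the same window $Q$ to all tuples of a line in direction $b$. For each listed label $\sigma$ with $z_{Q,\sigma,b}$ valid, fix a strategy that always wins the repeated game of $z_{Q,\sigma,b}$. For each line, prover and question, buy the reply resource that maps each such $\sigma$ to the reply of its strategy. Every tuple lies in exactly two of the supports, so these resources cost $2|U|$.

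For a view that does not fail, the first reply is legal and projects to the second reply. The two resources therefore cover complementary sets of its points. The total cost is at most $|U|+6|U|+2|U|=9|U|$.

*The formula is false.* By (ii) and Lemma 5, it suffices to show that $F_{z,\gamma}\times[K]$ costs at least $\alpha|U|/2$ whenever $z$ is far. Suppose that it has a cheaper cover.

Charge a tuple $u$ an amount $\alpha$ for each guard or selector in the cover that contains its honest view. Also charge it $1$ for each reply resource in the cover whose support contains $u$. By (1), the total charge is at most the cost of the cover. Hence more than half of the tuples have charge below $\alpha$. Call these tuples *lean*.

All honest views on the line of a reply resource have the same label at its window. The resource thus offers at most one reply for these views. For each line, prover and question, collect in a list the replies offered by the resources in the cover.

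The points of a lean tuple $u$ are covered by fewer than $\alpha$ reply resources and by nothing else. By the choice of the sets $Z_{b,\tau}$, there is a direction $b$ in which the two lists for $u$ contain a winning pair of replies to $u_b$. Say that $u$ is *won in direction $b$*. Both lists have fewer than $\alpha$ entries, since every resource contributing to them is charged to $u$.

Fix a line in direction $b$, and let each prover answer each question with a random entry of its list, or arbitrarily if the list is empty. For every lean tuple $u$ on this line that is won in direction $b$, the provers win on $u_b$ with probability at least $\alpha^{-2}$. The game has value at most $1/(2\alpha^2t)$, so these tuples form at most a $1/(2t)$ fraction of the line. Summing over the $t$ directions, at most half of all tuples are lean. This is a contradiction.

Finally, take $\alpha=\Theta(\log\log s)$. The reduction takes quasi-polynomial time, and $\log\log N=O(\alpha)$. A $\Sigma_2^p$ oracle evaluates any first stage exactly. Hence an algorithm with ratio $\epsilon\log\log N$, for sufficiently small $\epsilon$, would decide the formula. ■

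Fixing the first stage in this reduction gives the lower bound for the max-min problem.

**Theorem 6** *Under $(\mathrm A_2)$, there is a constant $\epsilon>0$ such that no algorithm with an NP oracle approximates max-min set cover within $\epsilon\log\log N$.*

**Proof:** Given a formula $\forall x'\,\exists x''\,\varphi(x',x'')$, add a dummy quantifier $\exists x$ and apply the reduction of Theorem 5 with $\alpha=\Theta(\log\log s)$. Keep only the set $D$ of clients that are not covered by the selectors of $x=0^s$.

If the formula is true, the proof above shows that $M(D)\le9|U|$. If it is false, apply (ii) to the sparse table $y_w=\{h_w(0^s)\}$. The resulting scenario $F_{z,\gamma}\times[K]$ lies in $D$ and costs at least $\alpha|U|/2$. An algorithm with a sufficiently small $\epsilon$ would therefore put $\Pi_2^p$, and hence $\Sigma_2^p$, in $\mathrm{QP}^{\mathrm{NP}}$. ■

For constant $\alpha$, all three reductions take polynomial time. A constant ratio in the setting of Theorem 4 or 6 would thus imply $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. In the setting of Theorem 5, it would imply $\Sigma_3^p=\mathrm P^{\Sigma_2^p}$.

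## A Encoding the first stage

**Proof of Lemma 3:** Let $\mathbb F$ be a field of characteristic two with $50\alpha s<|\mathbb F|\le100\alpha s$. Let $f_x$ be the polynomial of degree below $s$ whose coefficients are the bits of $x$. Let $\mathcal G$ consist of the $|\mathbb F|^2$ maps $\mathbb F\to[\alpha]$ obtained by applying an affine function and keeping the first $\log_2\alpha$ bits. This family is pairwise independent. Put $W=\mathbb F\times\mathcal G$ and $h_{(\xi,\psi)}(x)=\psi(f_x(\xi))$.

Fix a sparse table $y$. Call $\xi$ *good* if $\mathbb E_\psi|y_{(\xi,\psi)}|\le\alpha/32$. By Markov's inequality, at most a $32/400$ fraction of $\mathbb F$ is not good. Call $(\xi,\zeta)\in\mathbb F^2$ a *candidate* if $\xi$ is good and $\Pr_\psi[\psi(\zeta)\in y_{(\xi,\psi)}]\ge1/4$.

Suppose that a good $\xi$ has $A$ candidates, and let $A_j$ be the number of them that $\psi$ maps to $j$. Pairwise independence gives $\mathbb E\sum_jA_j^2\le A+A^2/\alpha$. By Cauchy–Schwarz,
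$$\frac{A^2}{16}\le\Big(\mathbb E\sum_{j\in y_{(\xi,\psi)}}A_j\Big)^2\le\frac{\alpha}{32}\Big(A+\frac{A^2}\alpha\Big).$$
Hence $A\le\alpha$, and there are at most $\alpha|\mathbb F|$ candidates in all.

If $x\in\mathrm{List}(y)$, then for at least a third of all $\xi$ we have $\Pr_\psi[\psi(f_x(\xi))\in y_{(\xi,\psi)}]\ge1/4$. Since $1/3-32/400>1/4$, the graph of $f_x$ contains at least $|\mathbb F|/4$ candidates. Two such graphs share fewer than $s$ points. Thus $5\alpha$ of them would contain at least
$$5\alpha|\mathbb F|/4-25\alpha^2s/2>\alpha|\mathbb F|$$
candidates, which is impossible.

Given $E$ points of $\mathbb F^2$, the algorithm of Guruswami and Sudan [13] finds all polynomials of degree at most $s$ that pass through more than $\sqrt{sE}$ of them, deterministically and in time polynomial in $s$ and $|\mathbb F|$. Since $|\mathbb F|/4>\sqrt{s\alpha|\mathbb F|}$, applying it to the candidates finds every member of $\mathrm{List}(y)$. We discard the other outputs. ■

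## B Constructing the guards

**Proof of Lemma 4:** In addition to the ordinary windows, introduce a *full window* $Q$ for each tuple $u$. It has $U_Q=\{u\}$, and the label of $(u,a,\gamma)$ at it is $(\gamma,a)$. There are at most $|U|(td)^{O(t)}$ windows. Each has at most $P|\Gamma|^{dt}\le e^{L^2}$ labels.

*Construction.* For each window $Q$ we fix two families.

The first is a family of *samples*, each a sequence of $L^8$ tuples of $U_Q$. Take a field whose size is between $\max(L^8,|U_Q|)$ and twice this number, and map it onto $U_Q$ as evenly as possible. Each affine function over the field gives a sample, by evaluating it at $L^8$ fixed distinct points and mapping the values to $U_Q$.

The entries of a random sample are pairwise independent. Each hits a given subset of $U_Q$ of density at least $L^{-6}$ with probability at least $L^{-6}/2$. By Chebyshev's inequality, the sample misses the subset with probability at most $2/L^2$. Hence, for any $L$ such subsets, some sample meets them all.

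The second is a universal family of hash functions from the labels at $Q$ to $[L^2]$, of size polynomial in $L$ and the number of labels. By the union bound, any $L$ labels receive distinct values under some function in the family.

A guard is specified by a window $Q$, a sample, a hash function $\psi$, and at most $L$ triples $(u,\gamma,j)$. Here $u$ is in the sample, $\gamma$ is a color, and the values $j\in[L^2]$ are distinct. The guard contains a view $(u,a,\gamma)$ with label $\sigma$ at $Q$ if $(u,\gamma,\psi(\sigma))$ is one of the triples. There are at most $(L^{10}P+1)^L$ choices of triples, which gives the time bound.

The full windows put every view in a guard, and each guard meets at most $L$ colors. All views of an honest set with tuples in $U_Q$ have the same label at $Q$. At most one triple applies to them, and it determines the view. This proves (a).

*The remainder.* As long as some guard contains at least $L$ remaining views of $F$, remove its members. This uses at most $|F|/L$ guards. Let $F'$ be the remainder, and assume $|F'|\ge|U|/L$.

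Fix a window $Q$. A set of labels *occupies* a tuple $u\in U_Q$ if some view of $F'$ with tuple $u$ has its label in the set. There cannot be $L$ disjoint sets of labels that each occupy an $L^{-6}$ fraction of $U_Q$. Otherwise one sample would contain the tuples of $L$ views of $F'$ with distinct labels, and some guard would contain all of these views.

Call a label *frequent* if it alone occupies at least an $L^{-6}$ fraction of $U_Q$. There are fewer than $L$ frequent labels, and they form the list of $Q$. The other labels together occupy less than a $2L^{-5}$ fraction. Otherwise we could group them greedily into $L$ disjoint sets, each occupying a fraction between $L^{-6}$ and $2L^{-6}$.

At a full window, every label that occurs is frequent. So $F'$ has fewer than $L$ views with any given tuple. For a uniformly random $(u,a,\gamma)\in F'$, every value of $u$ therefore has probability at most $L^2/|U|$. With entropy measured in nats,
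$$H(u)\ge t\ln|\Omega|-2\ln L.\tag{2}$$

*Entropy of the labels.* Independently of the view, choose a uniformly random ordering $b_1,\dots,b_t$ of the blocks and independent uniform positions $e_1,\dots,e_t\in[d]$. Let $v_j$ be the $e_j$-th variable of $u_{b_j}$, and put $A_j=a_{b_j}(v_j)$. Let $Q_i$ be the window formed by the first $i$ steps, and let $\sigma_i=(\gamma,A_1,\dots,A_i)$ be the label at it.

If $u$ were uniform on $U$, then given $Q_i$ it would be uniform on $U_{Q_i}$, because every test reads exactly $d$ distinct variables. The infrequent labels would then occupy $u$ with probability below $2L^{-5}$. The actual distribution of $u$ increases this probability by a factor of at most $L^2$. Thus
$$\Pr[\sigma_i\text{ is not frequent}]\le2L^{-3}\le\eta,$$
which is (D1) for every $i$. It follows that
$$H(\sigma_i\mid Q_i)\le\ln2+\ln L+2L^{-3}\cdot L^2\le2\ln L.\tag{3}$$

*The next block is almost uniform.* Let $i<t/2$, and let $u'$ be the part of $u$ outside the blocks $b_1,\dots,b_i$. The window $Q_i$ is determined by the first $i$ blocks and positions together with $u_{b_1},\dots,u_{b_i}$. By (2),
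$$H(u'\mid Q_i)\ge(t-i)\ln|\Omega|-2\ln L.$$
By (3), conditioning also on $\sigma_i$ loses at most a further $2\ln L$.

Write $C_i=(Q_i,\sigma_i,b_{i+1})$ and $\theta=8\ln L/t$. Given the view and the first $i$ steps, $b_{i+1}$ is uniform among the remaining blocks. Subadditivity of entropy therefore gives
$$H(u_{b_{i+1}}\mid C_i)\ge\ln|\Omega|-\frac{4\ln L}{t-i}\ge\ln|\Omega|-\theta.\tag{4}$$

*The next value is predictable.* Given $Q_i$, the block $b_{i+1}$ is independent of $\sigma_i$. The variable $v_{i+1}$ is obtained from $u_{b_{i+1}}$ using the independent position $e_{i+1}$. By data processing and (4),
$$H(\sigma_i\mid Q_i)-H(\sigma_i\mid Q_{i+1})\le I(\sigma_i\,;\,u_{b_{i+1}}\mid Q_i,b_{i+1})\le\theta.$$
The chain rule now gives
$$H(\sigma_{i+1}\mid Q_{i+1})\ge H(\sigma_i\mid Q_i)-\theta+H(A_{i+1}\mid C_i,v_{i+1}).$$
Sum this over $0\le i<t/2$ and apply (3). The last terms add up to at most $2\ln L+\theta t/2=6\ln L$. Hence some $i<t/2$ satisfies
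$$H(A_{i+1}\mid C_i,v_{i+1})\le12\ln L/t.$$

Fix this $i$. The random pattern is $(b_1,e_1,\dots,b_i,e_i)$, and the random block is $b=b_{i+1}$. Define $z_{Q,\sigma,b}(v)$ to be a most likely value of $A_{i+1}$ given $C_i=(Q,\sigma,b)$ and $v_{i+1}=v$. If this event has probability zero, choose any value.

A distribution whose largest probability is $p$ has entropy at least $-\ln p\ge1-p$. So, with $z=z_{C_i}$, we have $\Pr[A_{i+1}\ne z(v_{i+1})]\le12\ln L/t$. Whenever $a_b\ne z|u_b$, the position $e_{i+1}$ reveals a disagreement with probability at least $1/d$. Therefore
$$\Pr[a_b\ne z|u_b]\le12d\ln L/t\le\eta/2,\tag{5}$$
which gives (D2).

Finally, the set of absent tests is determined by $C_i$, and $u_b$ is not absent when $a_b=z|u_b$. By (5), $u_b$ is absent with probability at most $\eta/2$. By (4), Pinsker's inequality and concavity, the distribution of $u_b$ given $C_i$ has expected total variation distance at most $\sqrt{\theta/2}\le\eta/2$ from the uniform distribution on $\Omega$. The expected fraction of absent tests is thus at most $\eta$. This is (D3), and the proof is complete. ■
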